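# A short proof of strong convergence for a self-adaptive algorithm for split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mekruksavanich, Kaewyong, Jitpattanakul and Sitthithakerngkiet proposed an anchored algorithm with self-adaptive step size for a monotone split equilibrium problem coupled with a fixed point problem for a nonexpansive mapping. Their main theorem states that, if a common solution exists and the parameters are suitably controlled, the iterates converge strongly to the solution nearest the anchor. We prove this theorem, under weaker parameter conditions, from the variance identity and one use of the weak compactness of a ball. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. We also show that their two companion theorems are false as stated, and prove each under one additional hypothesis.

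**Keywords:** Split equilibrium problem; Fixed point problem; Halpern iteration; Self-adaptive step size

## 1 Introduction

Let $C\subseteq H_1$ and $D\subseteq H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. For a bi-function $f:C\times C\to\mathbb R$, write

$$\mathrm{EP}(f)=\{p\in C: f(p,t)\ge 0\ \text{ for all } t\in C\},$$

and define $\mathrm{EP}(g)$ likewise for $g:D\times D\to\mathbb R$. The split equilibrium problem of He [1] asks for a point of

$$\Omega=\{p\in \mathrm{EP}(f): Ap\in \mathrm{EP}(g)\}.$$

Given also a nonexpansive mapping $S:C\to H_1$, we seek a point of $\Psi=\Omega\cap\mathrm{Fix}(S)$.

Early methods, such as that of Kazmi and Rizvi [2], use a step size that depends on $\|A\|$. López et al. [3] avoided this dependence for the split feasibility problem. Following that idea, Mekruksavanich et al. [4] introduced the step below, in which $T_r^f$ and $T_r^g$ are the resolvents recalled in Section 2. Given $x_n$, put

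$$h_n=(I-T^g_{r_n})Ax_n,\qquad d_n=\|A^*h_n\|^2+\|(I-T^f_{r_n})x_n\|^2,\qquad \tau_n=\frac{\rho_n\|h_n\|^2}{2d_n}, \tag{1}$$

with $\tau_n=0$ if $d_n=0$. For a fixed $v\in C$, let

$$u_n=T^f_{r_n}(x_n-\tau_nA^*h_n),\qquad y_n=\kappa_nv+(1-\kappa_n)u_n . \tag{2}$$

Throughout, the parameters of this step satisfy

$$r_n\ge a>0,\qquad 0<\kappa_n<1,\qquad 0<\rho_n<4,\qquad \inf_n\rho_n(4-\rho_n)>0. \tag{3}$$

The main result of [4], Theorem 3.1, concerns the Halpern-type [5] iteration

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSy_n .$$

It asserts that $x_n\to P_\Psi u$ when $f,g$ satisfy the standard assumptions (A1)–(A4), $\Psi\neq\emptyset$, and the conditions recalled in Section 3 hold. The argument in [4] first bounds the iterates and then treats two cases. It compares consecutive steps and uses lemmas of Suzuki [6], Opial [7], Xu [8] and Maingé [9].

Shorter routes to theorems of this type are known. One can verify the hypotheses of the general theorem of Aoyama, Kimura and Kohsaka [10], as Aoyama does in [11, Section 5]. One can move the analysis of oscillating errors into a lemma on real sequences, as in Saejung and Yotkaew [12] or, for problems in $\mathbb R^n$, Barros et al. [13, Lemma 3.1]. In both routes, part of the work lies in the auxiliary result.

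Closest to our argument is the known device of dividing the residuals by $\alpha_n$ and absorbing them into the error term of Xu's lemma; see, for example, [14]. There one bounds the iterates, shows that the error term has a finite upper limit, and determines the sign of that limit from the variational inequality for the projection.

We combine that device with a second known idea. The anchor term can be written as a difference of squared distances, as is done in geodesic spaces [15]. The variance identity then gathers the residuals and the distance to the anchor into one sum $Q_n$ of nonnegative terms. A bound on $Q_n$ supplies compactness, makes the residuals vanish and controls the distance from the weak limit to $u$, all at once. The separate boundedness step, the finiteness step and the variational inequality are no longer needed.

This paper has two aims: (1) to prove [4, Theorem 3.1] in full by this argument; and (2) to disprove Theorems 3.2 and 3.3 of [4] as stated, and to prove them when $S$ is averaged and when $\sum\kappa_n=\infty$, respectively.

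Section 2 contains two elementary lemmas, and Section 3 the convergence theorems. Section 4 gives the counterexamples and two applications. Section 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. If $m=\sum_i\theta_ip_i$ is a finite convex combination in a Hilbert space, then every point $s$ satisfies the *variance identity*

$$\|m-s\|^2=\sum_i\theta_i\big(\|p_i-s\|^2-\|p_i-m\|^2\big). \tag{4}$$

To see this, expand $\|(p_i-m)+(m-s)\|^2$ and use $\sum_i\theta_i(p_i-m)=0$.

As in [4], we assume that $f$ satisfies the following for all $p,q,t\in C$, and that $g$ does so on $D$:

- (A1) $f(p,p)\ge0$;
- (A2) $f(p,q)+f(q,p)\le0$;
- (A3) $\limsup_{\zeta\downarrow0}f(\zeta q+(1-\zeta)p,t)\le f(p,t)$;
- (A4) $f(p,\cdot)$ is convex and lower semicontinuous.

Beyond basic Hilbert space theory, we quote only the existence result that makes the algorithm well defined [16, 17]: *under (A1)–(A4), for each $r>0$ and $x\in H_1$ there is a unique $p=T_r^fx\in C$ such that*

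$$f(p,t)+\tfrac1r\langle t-p,\,p-x\rangle\ge0\qquad\text{for all }t\in C. \tag{5}$$

It is immediate from (5) that $\mathrm{Fix}(T^f_r)=\mathrm{EP}(f)$. Let $p=T_r^fx$ and $q=T_{r'}^fy$. Testing the inequality for each point at the other, adding, and using (A2), we obtain

$$\Big\langle p-q,\ \frac{x-p}{r}-\frac{y-q}{r'}\Big\rangle\ge0. \tag{6}$$

The case $r=r'$ shows that $T_r^f$ is nonexpansive. The case $y=q=c\in\mathrm{EP}(f)$ can be written in either of the forms

$$\|x-p\|^2\le\langle x-p,\,x-c\rangle,\qquad \|p-c\|^2+\|x-p\|^2\le\|x-c\|^2. \tag{7}$$

The same statements hold for $g$.

The fixed point set of a nonexpansive mapping $N$ on a closed convex set is closed. It is also convex, because (4) with fixed points $p_i$ and $s=Nm$ gives $\|m-Nm\|^2\le0$. Hence $\Psi$ is closed and convex. We assume from now on that $\Psi\neq\emptyset$, so the nearest point projection $P_\Psi$ is defined.

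The first lemma is classical; part (a) is Browder's demiclosedness principle [18].

**Lemma 2.1** *Let $\xi_n\rightharpoonup w$.*

*(a) If $\xi_n\in C$ and $\xi_n-S\xi_n\to0$, then $w\in\mathrm{Fix}(S)$.*

*(b) If $r_n\ge a>0$ and $\xi_n-T^f_{r_n}\xi_n\to0$, then $w\in\mathrm{EP}(f)$. The same holds for $g$.*

*Proof* (a) We have $w\in C$. Put $b_n=(S\xi_n-Sw)-(\xi_n-w)$, so that $b_n\to w-Sw$. Nonexpansiveness gives $\|b_n\|^2+2\langle b_n,\xi_n-w\rangle\le0$. In the limit, $\|w-Sw\|^2\le0$.

(b) Put $p_n=T^f_{r_n}\xi_n$ and $q=T_1^fw$. Then $p_n\rightharpoonup w$, and (6) gives

$$\langle p_n-q,\,w-q\rangle\le r_n^{-1}\langle p_n-q,\,\xi_n-p_n\rangle\to0 .$$

Hence $\|w-q\|^2\le0$, that is, $w=T_1^fw$. $\square$

The second lemma contains all that we need about the step size. Its estimate is the usual one from [3, 4].

**Lemma 2.2** *Let $\{x_n\}$ be any sequence in $H_1$, let $u_n$ be given by (1)–(3), and let $s\in\Omega$. Then*

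$$\Delta_n:=\|x_n-s\|^2-\|u_n-s\|^2\ge0 .$$

*Along any subsequence on which $\Delta_n\to0$, we have $u_n-x_n\to0$. If also $x_n\rightharpoonup w$ along it, then $w\in\Omega$.*

*Proof* By (7) for $g$, we have $\|h_n\|^2\le\langle A^*h_n,x_n-s\rangle$. In particular $d_n=0$ forces $h_n=0$, so $2\tau_nd_n=\rho_n\|h_n\|^2$ for every $n$. With $z_n=x_n-\tau_nA^*h_n$ and $t_n=\tau_n\|h_n\|^2$, it follows that

$$\|z_n-x_n\|^2\le\tau_n^2d_n=\tfrac12\rho_nt_n,\qquad \rho_n\|h_n\|^4=2d_nt_n . \tag{8}$$

Now (7) for $f$ gives

$$\|u_n-s\|^2+\|z_n-u_n\|^2\le\|z_n-s\|^2\le\|x_n-s\|^2-2t_n+\tfrac12\rho_nt_n .$$

Thus $\Delta_n\ge\|z_n-u_n\|^2+\tfrac12(4-\rho_n)t_n\ge0$.

By (3), both $\rho_n$ and $4-\rho_n$ are bounded away from zero. So along a subsequence with $\Delta_n\to0$ we have $z_n-u_n\to0$ and $t_n\to0$. Then $z_n-x_n\to0$ by (8), and hence $u_n-x_n\to0$.

Suppose also that $x_n\rightharpoonup w$ along this subsequence. By (7), $d_n\le(\|A\|^4+1)\|x_n-s\|^2$, which is bounded along it, so $h_n\to0$ by (8). Lemma 2.1(b), applied to $z_n\rightharpoonup w$ and to $Ax_n\rightharpoonup Aw$, gives $w\in\Omega$. $\square$

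## 3 Results

The standing assumptions are that $f,g$ satisfy (A1)–(A4), $S$ is nonexpansive, $\Psi\ne\emptyset$, and (3) holds. The points $x_1,u\in H_1$ and $v\in C$ are arbitrary. Convergence statements concern the infinite sequence of iterates, so we omit the stopping test of [4].

**Condition 3.1** The numbers $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy:

- (C1) $\alpha_n+\beta_n+\gamma_n=1$ and $\sum_n\alpha_n=\infty$;
- (C2) $\alpha_n/\beta_n\to0$, $\ \alpha_n/\gamma_n\to0$ and $\kappa_n/\alpha_n\to0$.

The hypotheses of [4, Theorem 3.1] include the standing assumptions, (C1), and

$$\alpha_n\to0,\qquad \kappa_n/\alpha_n\to0,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1 .$$

These imply (C2), so the theorem below contains that result. Three further hypotheses of [4] are not needed: upper semicontinuity of $g$, $\ r_{n+1}-r_n\to0$, and $\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0$.

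**Algorithm 1** Given $x_n$, compute $y_n$ from (1)–(2) and set $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSy_n$.

**Theorem 3.1** *Under the standing assumptions and Condition 3.1, the iterates of Algorithm 1 converge strongly to $P_\Psi u$.*

*Proof* Put $s=P_\Psi u$ and $e_n=\|x_n-s\|^2$, and let $\Delta_n$ be as in Lemma 2.2. Since $Ss=s$ and the squared norm is convex,

$$\|Sy_n-s\|^2\le\|y_n-s\|^2\le\kappa_n\|v-s\|^2+e_n-\Delta_n . \tag{9}$$

Apply (4) to $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSy_n$ and insert (9). This gives

$$e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\big(\|u-s\|^2-Q_n\big)+\kappa_n\|v-s\|^2, \tag{10}$$

where

$$Q_n=\|u-x_{n+1}\|^2+\frac{\beta_n}{\alpha_n}\|x_n-x_{n+1}\|^2+\frac{\gamma_n}{\alpha_n}\big(\|Sy_n-x_{n+1}\|^2+\Delta_n\big).$$

We claim that

$$\liminf_{n\to\infty}Q_n\ge\|u-s\|^2 . \tag{11}$$

Otherwise $Q_n\le R^2$ along a subsequence, for some $0\le R<\|u-s\|$. All terms of $Q_n$ are nonnegative, so along this subsequence (C2) yields

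$$\|u-x_{n+1}\|\le R,\qquad x_n-x_{n+1}\to0,\qquad Sy_n-x_{n+1}\to0,\qquad \Delta_n\to0 .$$

Pass to a further subsequence on which $x_{n+1}\rightharpoonup w$. Then $\|u-w\|\le R$ and $x_n\rightharpoonup w$. Lemma 2.2 gives $w\in\Omega$ and $u_n-x_n\to0$, and hence $y_n-u_n=\kappa_n(v-u_n)\to0$. Therefore $y_n\rightharpoonup w$ and $y_n-Sy_n\to0$, so $w\in\mathrm{Fix}(S)$ by Lemma 2.1(a). Thus $w$ is a point of $\Psi$ closer to $u$ than $s$ is. This contradiction proves (11).

Let $\varepsilon>0$. By (10), (11) and $\kappa_n/\alpha_n\to0$, there is $n_0$ such that $e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\varepsilon$ for all $n\ge n_0$. Since $\sum\alpha_n=\infty$,

$$e_{n+1}-\varepsilon\le(e_{n_0}-\varepsilon)\prod_{k=n_0}^n(1-\alpha_k)\longrightarrow0 . \tag{12}$$

As $\varepsilon$ was arbitrary, $e_n\to0$. $\square$

The other two algorithms of [4] use the following condition.

**Condition 3.2** The numbers $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\ \sum_n\alpha_n=\infty$ and $\kappa_n/\alpha_n\to0$.

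**Algorithm 2** Given $x_n$, compute $y_n$ from (1)–(2) and set $x_{n+1}=\alpha_nu+(1-\alpha_n)Sy_n$.

**Algorithm 3** Given $x_n$, compute $y_n$ from (1)–(2) and set $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sy_n$.

Theorems 3.2 and 3.3 of [4] assert convergence to $P_\Psi u$ and $P_\Psi v$, respectively, under Condition 3.2, with $g$ upper semicontinuous and $r_{n+1}-r_n\to0$. Examples 4.1 and 4.2 refute both assertions. Each of the next two theorems therefore has a hypothesis that is absent from [4].

**Theorem 3.2** *Let the standing assumptions and Condition 3.2 hold. Suppose in addition that $S$ is averaged, that is, $S=\theta I+(1-\theta)N$ with $0<\theta<1$ and $N:C\to H_1$ nonexpansive. Then the iterates of Algorithm 2 converge strongly to $P_\Psi u$.*

*Proof* Keep the notation of the previous proof. Since $Ns=s$, identity (4) gives

$$\|Sy_n-s\|^2\le\|y_n-s\|^2-\theta\|y_n-Sy_n\|^2 .$$

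Using this in place of the first inequality of (9), we obtain (10) with

$$Q_n=\|u-x_{n+1}\|^2+\frac{1-\alpha_n}{\alpha_n}\big(\|Sy_n-x_{n+1}\|^2+\theta\|y_n-Sy_n\|^2+\Delta_n\big).$$

Suppose that $Q_n\le R^2$ along a subsequence, where $R\ge0$. We may assume that $x_{n+1}\rightharpoonup w$ along it. The three terms in parentheses tend to zero, so $y_n\rightharpoonup w$, and $w\in\mathrm{Fix}(S)$ by Lemma 2.1(a). Moreover,

$$u_n-y_n=\frac{\kappa_n}{1-\kappa_n}(y_n-v)\to0 . \tag{13}$$

By Lemma 2.2, $x_n\rightharpoonup w$ and $w\in\Omega$. Hence $R\ge\|u-w\|\ge\|u-s\|$. This proves (11), and (12) follows as before. $\square$

**Theorem 3.3** *Let the standing assumptions and Condition 3.2 hold. Suppose in addition that $\sum_n\kappa_n=\infty$. Then the iterates of Algorithm 3 converge strongly to $P_\Psi v$.*

*Proof* Put $s=P_\Psi v$, $\ e_n=\|x_n-s\|^2$ and $\lambda_n=(1-\alpha_n)\kappa_n$. Then $\sum\lambda_n=\infty$. By (4),

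$$
\begin{aligned}
e_{n+1}&\le\alpha_ne_n+(1-\alpha_n)\|y_n-s\|^2-\alpha_n(1-\alpha_n)\|x_n-Sy_n\|^2,\\
\|y_n-s\|^2&\le\kappa_n\big(\|v-s\|^2-\|v-y_n\|^2\big)+(1-\kappa_n)(e_n-\Delta_n).
\end{aligned}
$$

Hence $e_{n+1}\le(1-\lambda_n)e_n+\lambda_n(\|v-s\|^2-Q_n)$, where

$$Q_n=\|v-y_n\|^2+\frac{\alpha_n}{\kappa_n}\|x_n-Sy_n\|^2+\frac{1-\kappa_n}{\kappa_n}\Delta_n .$$

Suppose that $Q_n\le R^2$ along a subsequence, where $R\ge0$. We may assume that $y_n\rightharpoonup w$ along it. Then $x_n-Sy_n\to0$ and $\Delta_n\to0$, and (13) holds. Lemma 2.2 gives $x_n-y_n\to0$ and $w\in\Omega$. Consequently $y_n-Sy_n\to0$, and $w\in\mathrm{Fix}(S)$ by Lemma 2.1(a). So $R\ge\|v-w\|\ge\|v-s\|$.

Thus $\liminf Q_n\ge\|v-s\|^2$, and (12) applies with $\lambda_k$ in place of $\alpha_k$. $\square$

## 4 Examples and applications

In both examples we take $H_1=H_2=C=D=\mathbb R$, $A=I$, $f=g=0$, $r_n=1$, $\rho_n=2$ and $v=0$. Both resolvents are then the identity, so $u_n=x_n$ and $y_n=(1-\kappa_n)x_n$. The examples satisfy all hypotheses of the corresponding theorems of [4]. Since $x_{n+1}\ne x_n$ in both, the stopping test of [4] is never met.

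**Example 4.1** (Theorem 3.2 of [4] fails.) Suzuki [19] showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ do not suffice for Halpern's iteration. The same obstruction occurs here. Let $S=-I$, $u=1$, $x_1=-1$, and

$$\kappa_n=8^{-n},\qquad \alpha_n=\begin{cases}1/(n+1),& n\text{ odd},\\ 4^{-n},& n\text{ even}.\end{cases}$$

Then $\Psi=\{0\}$ and Condition 3.2 holds. For Algorithm 2, the numbers $b_n=(-1)^nx_n$ satisfy

$$b_1=1,\qquad b_{n+1}=(-1)^{n+1}\alpha_n+(1-\alpha_n)(1-\kappa_n)b_n .$$

By induction, $|b_n|\le1$. It follows that $b_{n+1}\ge b_n-\kappa_n$ for odd $n$, and $b_{n+1}\ge b_n-\kappa_n-2\alpha_n$ for even $n$. Summing gives $b_n\ge1-\frac17-\frac2{15}>\frac12$. So $x_n$ alternates in sign with $|x_n|>\frac12$, and it does not converge.

**Example 4.2** (Theorem 3.3 of [4] fails.) This is the standard argument that anchor weights must have a divergent sum [5]. Let $S=I$ and $x_1=1$, so that $\Psi=\mathbb R$ and $P_\Psi v=0$. Algorithm 3 gives

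$$x_{n+1}=\prod_{k=1}^n\big(1-(1-\alpha_k)\kappa_k\big).$$

The limit is positive whenever $\sum\kappa_n<\infty$, so the added hypothesis of Theorem 3.3 cannot be weakened. Condition 3.2 allows summable $\kappa_n$. An instance is $\alpha_n=1/(2n+2)$, $\kappa_n=\alpha_n^2$, the choice used in the experiments of [4].

### 4.1 Application to split minimization

Let $F:C\to\mathbb R$ and $G:D\to\mathbb R$ be convex and lower semicontinuous. The bi-functions $f(p,q)=F(q)-F(p)$ and $g(p,q)=G(q)-G(p)$ satisfy (A1)–(A4). With $S=I$, the set $\Psi$ consists of the minimizers $p$ of $F$ for which $Ap$ minimizes $G$. If this set is nonempty, then under (3) and Condition 3.1, Algorithm 1 converges strongly to its point nearest $u$.

### 4.2 Application to split feasibility

For $f=g=0$ and $S=I$, the resolvents are $P_C$ and $P_D$, and $\Psi=C\cap A^{-1}(D)$. If this set is nonempty, the same conclusion holds under the same parameter conditions. This covers the signal recovery model of [4], in which $C$ is an $\ell_1$-ball in $\mathbb R^N$ and $D=\{b\}$, provided that $Ax=b$ has a solution in $C$.

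## 5 Conclusions

The main theorem of [4] follows from one inequality, (10), and one observation, (11): asymptotically, the penalized squared distance $Q_n$ cannot be smaller than the squared distance from the anchor to the solution set. Consecutive steps are never compared, so no condition on the variation of the parameters is needed. The same argument proves convergence of Algorithm 2 for averaged $S$, and of Algorithm 3 when $\sum\kappa_n=\infty$. Without an added hypothesis, both companion theorems of [4] are false.
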